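\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\kl}{\mathbb{D}}

\title{A Short Proof for Binary Fixed-to-Variable Length Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary fixed-to-variable length (f2v) matcher maps $m$ uniform bits to the words of a prefix-free code in order to imitate a memoryless source with letter probabilities $q_0\geq q_1>0$. Amjad and B\"ocherer showed that iterated Tunstall coding minimizes the informational divergence per bit among complete codes, that the minimum is at most $\frac{1}{m}\log_2\frac{1}{q_1}$, and that non-complete codes do no better if $q_0\leq 4q_1$ or if $m$ is large. A shorter, self-contained proof of these results is given. It rests on one exchange of subtrees, which is valid for all positive letter weights. The two conditions for completeness are obtained together by evaluating a single tree. This also gives the exact condition: with $n=2^m$, a complete code is optimal among all prefix-free codes if and only if $q_0/q_1\leq n^{n/(n-1)}$, and otherwise no optimal code exists.
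\end{abstract}

\section{Introduction}

A distribution matcher is an invertible map that makes uniform bits resemble the output of a given source. Amjad and B\"ocherer \cite{amjad} studied binary prefix-free \emph{fixed-to-variable length} (f2v) matchers and rated them by the informational divergence (I-divergence) per output bit. Their construction repeatedly applies Tunstall coding \cite{tunstall} to a rescaled target distribution. The same greedy rule was used by Varn \cite{varn} for equiprobable words with unequal letter costs, a problem that Golin and Young \cite{golin} analyze for non-negative costs by swapping subtrees. Liu \emph{et al.} \cite[Thm.~17]{liu} use Varn codes to minimize the un-normalized I-divergence over larger alphabets. In this work, we give a simpler proof of the main result of \cite{amjad}. We borrow the subtree swap from \cite{golin}, but we apply it along the run of the greedy rule, so that neither an ordering of all words nor a condition on the sign of the costs is needed. Our proofs invoke no earlier results.

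\subsection{Rooted Trees With Weights}

Let $m\geq 1$ and $n=2^m$. Logarithms are to base $2$. We identify a binary \emph{tree} with its set $T$ of \emph{leaves}, which is a finite prefix-free set of binary words. The prefixes of the leaves are the \emph{nodes}, and the proper prefixes are the \emph{branching nodes}. A tree is \emph{complete} if for each branching node $u$, both children $u0$ and $u1$ are nodes. We write $\mathcal{T}$ for the set of trees with $n$ leaves and $\mathcal{C}\subset\mathcal{T}$ for the finite subset of complete trees.

A \emph{weighted distribution} is a pair $W=(w_0,w_1)$ of positive numbers with arbitrary sum. The weight $W(x)$ of a word $x$ is the product of the weights of its letters. Let $W_T$ be the restriction of $W$ to $T\in\mathcal{T}$ and let $U_T$ be the uniform distribution on $T$. Their I-divergence is
\begin{align}
\kl(U_T\Vert W_T)=-m-\frac{1}{n}\sum_{x\in T}\log W(x).\label{eq:div}
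\end{align}

\emph{Tunstall coding} on $W$ starts from the tree $G_1$ whose only leaf is the empty word. For $k=1,\dotsc,n-1$, it picks a leaf $g_k$ of $G_k$ of largest weight and forms $G_{k+1}$ by replacing $g_k$ with $g_k0$ and $g_k1$. Ties may be broken in any way. We call every possible outcome $G_n\in\mathcal{C}$ a \emph{Tunstall tree} for $W$.

\subsection{The f2v Matching Problem}

Fix a target distribution $Q=(q_0,q_1)$ with $q_0+q_1=1$, and name the letters so that $q_0\geq q_1>0$. A tree $T\in\mathcal{T}$ defines a matcher that assigns one leaf to each block of $m$ bits. Its mean output length and its I-divergence per bit are
\begin{align}
L(T):=\frac{1}{n}\sum_{x\in T}|x|,\qquad R(T):=\frac{\kl(U_T\Vert Q_T)}{L(T)}
\end{align}
where $|x|$ is the length of $x$. Let
\begin{align}
\Delta:=\min_{T\in\mathcal{C}}R(T).
\end{align}
The main result of \cite{amjad} consists of the following statements.
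\begin{itemize}
\item[(a)] For every weighted distribution $W$, Tunstall coding minimizes \eqref{eq:div} over $\mathcal{C}$, and also over $\mathcal{T}$ if $w_0,w_1\leq 1$ \cite[Prop.~1]{amjad}.
\item[(b)] Tunstall coding on $(2^\Delta q_0,2^\Delta q_1)$ attains $\Delta$, and Alg.~\ref{alg:iter} below finds $\Delta$ and a complete tree attaining it in finitely many steps \cite[Props.~2--4]{amjad}.
\item[(c)] This tree minimizes $R$ over all of $\mathcal{T}$ if $q_0\leq 4q_1$, or if $m$ is large enough for the given $Q$ \cite[Props.~5 and~7]{amjad}.
\item[(d)] $\Delta\leq\frac{1}{m}\log\frac{1}{q_1}$ \cite[Prop.~6]{amjad}.
\end{itemize}

\subsection{Outline}

We prove (a) in Sec.~\ref{sec:div} and (b) in Sec.~\ref{sec:perbit}. In Sec.~\ref{sec:complete}, we determine exactly when a complete tree is optimal, which gives (c), and we then prove (d). Sec.~\ref{sec:compare} compares the argument with the earlier ones.

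\section{Minimizing I-divergence by Exchanges}\label{sec:div}

\begin{proposition}\label{prop:exchange}
Let $W$ be a weighted distribution and let $G_n$ be a Tunstall tree for $W$.
\begin{itemize}
\item[i.] $G_n$ minimizes $\kl(U_T\Vert W_T)$ over $\mathcal{C}$.
\item[ii.] If $w_0,w_1\leq 1$, then $G_n$ minimizes $\kl(U_T\Vert W_T)$ over $\mathcal{T}$. If $w_0,w_1<1$, then every minimizer over $\mathcal{T}$ is complete.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part i.} We turn an arbitrary $T\in\mathcal{C}$ into $G_n$ without decreasing $\sum_{x\in T}\log W(x)$. Suppose that $T$ \emph{extends} $G_k$, i.e., $T$ arises by attaching to each leaf $v$ of $G_k$ a complete subtree, say with $s_v\geq 1$ leaves. This holds for $k=1$.

If $k<n$, choose $v$ with $s_v$ largest, so that $s_v\geq 2$. Exchange the subtrees attached to $v$ and to $g=g_k$, doing nothing if $v=g$. The prefix $v$ becomes $g$ in $s_v$ leaves and the prefix $g$ becomes $v$ in $s_g$ leaves. The sum therefore changes by
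\begin{align}
(s_v-s_g)\bigl[\log W(g)-\log W(v)\bigr]\geq 0.\label{eq:exchange}
\end{align}
The new tree is in $\mathcal{C}$ and branches at $g_k$, so it extends $G_{k+1}$. After $n-1$ steps, the tree extends $G_n$ and has $n$ leaves, so it equals $G_n$.

\emph{Part ii.} We use the usual contraction, as in \cite{amjad}. A non-complete $T\in\mathcal{T}$ has a node $u$ with exactly one child $ua$. Replacing each leaf of the form $uay$ by $uy$ gives a tree in $\mathcal{T}$ with fewer nodes and divides the weights of these leaves by $w_a$. Hence \eqref{eq:div} does not increase if $w_a\leq 1$, and it decreases if $w_a<1$. Repeat until the tree is complete and apply Part~i.
\end{IEEEproof}

\section{Minimizing I-divergence Per Bit by Iteration}\label{sec:perbit}

For real $\delta$, let $Q^\delta:=(2^\delta q_0,2^\delta q_1)$. Inserting $Q^\delta(x)=2^{\delta|x|}Q(x)$ in \eqref{eq:div} gives, for all $T\in\mathcal{T}$,
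\begin{align}
\kl(U_T\Vert Q^\delta_T)=L(T)\bigl[R(T)-\delta\bigr].\label{eq:tilt}
\end{align}
In particular, if $\delta$ is the minimum of $R$ on some set of trees, then $R$ and \eqref{eq:tilt} have the same minimizers on that set. This is the reduction of \cite[Prop.~2]{amjad}.

We now state the algorithm of \cite{amjad}. It is an instance of Dinkelbach's method for optimizing a ratio \cite{dinkelbach}; similar iterations for code design appear in \cite{lempel} and \cite[Prop.~4.1]{bocherer}.

\begin{algo}\label{alg:iter}\mbox{}\\
$T\leftarrow$ a Tunstall tree for $Q$\\
\textbf{repeat}\\
\hspace*{1em}1. $\delta\leftarrow R(T)$\\
\hspace*{1em}2. $T\leftarrow$ a Tunstall tree for $Q^\delta$\\
\textbf{until} $R(T)=\delta$
\end{algo}

\begin{proposition}\label{prop:iter}
Every Tunstall tree $G$ for $Q^\Delta$ has $R(G)=\Delta$. Alg.~\ref{alg:iter} stops after finitely many steps, and at that point $R(T)=\delta=\Delta$.
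\end{proposition}
\begin{IEEEproof}
Let $T^*\in\mathcal{C}$ attain $\Delta$ and let $G$ be a Tunstall tree for $Q^\delta$. By Prop.~\ref{prop:exchange}.i and \eqref{eq:tilt},
\begin{align}
L(G)\bigl[R(G)-\delta\bigr]\leq L(T^*)\bigl[\Delta-\delta\bigr].\label{eq:descent}
\end{align}
Also $R(G)\geq\Delta$. Hence $R(G)<\delta$ if $\delta>\Delta$, and $R(G)=\delta$ if $\delta=\Delta$. So $\delta$ decreases strictly through the finite set $R(\mathcal{C})$ until it reaches the minimum $\Delta$, and the algorithm stops exactly then.
\end{IEEEproof}

\section{Performance of Complete Trees}\label{sec:complete}

\emph{An optimal tree need not exist:} For $m=1$ and $Q=(\frac56,\frac16)$, it is observed in \cite{amjad} that $\{0,10\}$ is better than the complete tree $\{0,1\}$. Writing $0^j$ for a run of $j$ zeros, we have more generally
\begin{align}
R(\{0,10^j\})=\log\frac{6}{5}+\frac{\log 5-2}{j+2}.
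\end{align}
Each further zero helps, and the values approach $\log\frac{1}{q_0}$. We next show that complete trees can fail only in this way.

\subsection{Exact Condition for Optimality}

\begin{proposition}\label{prop:threshold}
Let $\tau_m:=n^{n/(n-1)}$, where $n=2^m$.
\begin{itemize}
\item[i.] If $q_0/q_1\leq\tau_m$, then the tree found by Alg.~\ref{alg:iter} minimizes $R$ over $\mathcal{T}$. If $q_0/q_1<\tau_m$, then every minimizer is complete.
\item[ii.] If $q_0/q_1>\tau_m$, then $\inf_{T\in\mathcal{T}}R(T)=\log\frac{1}{q_0}$, and no tree attains the infimum.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let $\lambda:=\log\frac{1}{q_0}$, so that $Q^\lambda=(1,q_1/q_0)$. The all-zero words have weight $1$ and no word is heavier. Thus
\begin{align}
K:=\{0^j1: 0\leq j\leq n-2\}\cup\{0^{n-1}\}
\end{align}
is a Tunstall tree for $Q^\lambda$. It has $n-1$ leaves of weight $q_1/q_0$ and one leaf of weight $1$, so by \eqref{eq:tilt} and \eqref{eq:div},
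\begin{align}
L(K)\bigl[R(K)-\lambda\bigr]=\frac{n-1}{n}\log\frac{q_0/q_1}{\tau_m}.\label{eq:comb}
\end{align}

\emph{Part i.} Here \eqref{eq:comb} gives $\Delta\leq R(K)\leq\lambda$, so both entries of $Q^\Delta$ are at most $1$. By Prop.~\ref{prop:exchange}.ii, the minimum of $L(T)[R(T)-\Delta]$ over $\mathcal{T}$ equals its minimum over $\mathcal{C}$, which is zero. Hence $R\geq\Delta$ on $\mathcal{T}$, and Alg.~\ref{alg:iter} attains $\Delta$. If $q_0/q_1<\tau_m$, then both entries are less than $1$, and only complete trees attain the minimum.

\emph{Part ii.} Here \eqref{eq:comb} is positive. By Prop.~\ref{prop:exchange}.ii, it is the minimum of $L(T)[R(T)-\lambda]$ over $\mathcal{T}$, so $R>\lambda$ on $\mathcal{T}$. Appending zeros to one leaf of $K$ changes no leaf weight under $Q^\lambda$. The product $L(T)[R(T)-\lambda]$ thus stays fixed while $L(T)\to\infty$, and so $R(T)\to\lambda$.
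\end{IEEEproof}

Both halves of (c) follow from Part~i, because $\tau_1=4$ and $\tau_m>2^m$. First, if $q_0\leq 4q_1$, then Alg.~\ref{alg:iter} is optimal over $\mathcal{T}$ for every $m\geq 1$. Second, for any $Q$, it is optimal and all optimal trees are complete as soon as $m\geq\log(q_0/q_1)$. On the boundary $q_0/q_1=\tau_m$, the value of \eqref{eq:comb} is zero, and appending zeros to a leaf of $K$ gives optimal trees that are not complete.

\subsection{Asymptotic Achievability}

\begin{proposition}\label{prop:bound}
We have $\Delta\leq\frac{1}{m}\log\frac{1}{q_1}$. For fixed $Q$, the I-divergence per bit achieved by Alg.~\ref{alg:iter} thus tends to zero as $m\to\infty$.
\end{proposition}
\begin{IEEEproof}
Apply Tunstall coding to $Q$. The $k$ leaf weights of $G_k$ sum to one, so $Q(g_k)\geq 1/k\geq 1/n$. Each leaf of $G_n$ is a child of some $g_k$ and therefore has weight at least $q_1/n$. By \eqref{eq:div}, $\kl(U_{G_n}\Vert Q_{G_n})\leq\log\frac{1}{q_1}$.

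For $W=(\frac12,\frac12)$, the I-divergence \eqref{eq:div} is $L(T)-m$ and the Tunstall tree is $\{0,1\}^m$. So $L\geq m$ on $\mathcal{C}$ by Prop.~\ref{prop:exchange}.i, and $\Delta\leq R(G_n)\leq\frac{1}{m}\log\frac{1}{q_1}$.
\end{IEEEproof}

The two estimates in this proof are classical. They are combined in the same way in \cite{amjad}, where they are quoted from \cite{massey} as the Tunstall Lemma and the converse of the source coding theorem.

\section{Comparison With Earlier Proofs}\label{sec:compare}

\emph{Exchanging versus sorting:} The proof of (a) in \cite{amjad} first converts the sum over the leaves into a sum over the branching nodes, by an identity that is also found in \cite{horibe}. It then quotes the fact that Tunstall coding selects the heaviest words as branching nodes. Golin and Young order all words by cost, swap subtrees until the cheapest words are the branching nodes \cite[Lemma~2.4]{golin}, and then relate these trees to the greedy rule \cite[Lemma~2.7]{golin}. Both routes pass through a list of the heaviest words. Inequality \eqref{eq:exchange} compares only two leaves of the current tree $G_k$, so the identity, the list, and the link between the list and the greedy rule all drop out.

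This also saves a case distinction. If $w_0>1$, the weights of $0,00,000,\dotsc$ are unbounded and there are no heaviest words, so the sorting argument must be supplemented. The case does occur: if $q_0/q_1>\tau_m$, then $\delta\geq\Delta>\log\frac{1}{q_0}$ by Prop.~\ref{prop:threshold}.ii, and every pass through step~2 of Alg.~\ref{alg:iter} has $w_0>1$. The proof of Prop.~\ref{prop:exchange}.i covers it unchanged.

\emph{The iteration:} In \cite{amjad}, the optimality of Tunstall coding on $Q^\Delta$, the descent of the iterates, and the optimality at termination are argued one after the other. Here all three are read off from \eqref{eq:descent}.

\begin{table}[t]
\centering
\caption{Block length from which on a complete tree is optimal}\label{tab:m}
\begin{tabular}{lccc}
\toprule
$q_1$&$1/6$&$1/10$&$1/100$\\
\midrule
guaranteed by the proof of \cite[Prop.~7]{amjad}&$10$&$22$&$459$\\
exact value by Prop.~\ref{prop:threshold}&$2$&$3$&$7$\\
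\bottomrule
\end{tabular}
\end{table}

\emph{Completeness:} The two halves of (c) have separate proofs in \cite{amjad}. Each establishes $\Delta\leq\log\frac{1}{q_0}$, the first by evaluating the tree $\{0,1\}^m$ and the second by using (d), which requires $m\geq\log q_1/\log q_0$. We keep this criterion, but decide it by running Tunstall coding at $\delta=\log\frac{1}{q_0}$, where the outcome $K$ is explicit. The single evaluation \eqref{eq:comb} replaces both proofs, does not depend on (d), and is sharp. Table~\ref{tab:m} shows the gain. To our knowledge, the threshold $\tau_m$ and the non-existence of an optimal tree above it have not been stated before.

\end{document}
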